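# GREEDY FLOW THROUGH A NETWORK

Claude

*Autonomous unpublished manuscript*

**Introduction.** Ford and Fulkerson **(4, §2)** compute a flow by choosing a chain from source to sink, sending as much as it will carry, subtracting this amount from the capacities, and repeating. Nothing sent is ever taken back. If the network can be drawn in the plane with source and sink on one face, the top-most chain is always a correct choice. They record a conjecture of Dantzig that the procedure succeeds for planar networks, and they prove it in this restricted sense. We consider the following question.

> Suppose the chains are chosen as well as possible, with full knowledge of the capacities. How much of a maximal flow does the procedure obtain in an arbitrary planar network, and in an arbitrary network?

A bad choice of chains can of course fail. Decomposing a maximal flow into chains does not supply a good choice, because the procedure may not stop short of filling a chain.¹ Matuschke and Peis **(8)** showed that the lattice structure behind the top-most chain rule does not extend to the other planar graphs. Borradaile and Klein **(1)** extended the rule to all planar networks by allowing flow to be cancelled. Neither result says what the best choice achieves without cancellation, and we know of no earlier bounds for it.

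In §1 we prove that the best choice obtains at least 1/3 of the maximal flow value in every network. In §2 we show that in a planar network it obtains at least 2/3, and that it loses less than the widest single chain can carry. In §3 we construct planar networks for which this last bound is sharp, and in which the best choice obtains a fraction tending to 3/4. Thus no rule for choosing chains makes the procedure exact on all planar networks.

We also study a single step. The argument of **(4)** rests on a chain which, in carrying $k$, lowers the capacity of the network by just $k$. In a planar network some chain lowers it by at most $2k$, and the factor 2 is best possible. There are networks with $n$ vertices in which every chain lowers it by $\Omega(k\log n)$.

The exact worst-case fractions are left open. They lie in $[2/3,3/4]$ for planar networks and in $[1/3,3/4]$ for all networks.

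¹We recall the question of a best choice from an exercise in Erickson's textbook **(3)**.

**1. The one-third theorem.** We use the terms of **(4)**. A *network* $N$ is a finite connected undirected graph, possibly with parallel arcs, having a source $a$, a sink $b\ne a$, and a real capacity $c(e)>0$ on each arc. A *chain* will always mean a simple path from $a$ to $b$. A *disconnecting set* is a set of arcs meeting every chain, and its *value* is the sum of their capacities.

By the minimal cut theorem **(4)**, the maximal flow value $\operatorname{cap}(N)$ equals the least value of a disconnecting set. We also need the integral form **(5)**: for non-negative integer capacities, this least value is the greatest number of chains, repetitions allowed, that together use each arc at most as often as its capacity.

The *width* of a chain is the least capacity of its arcs, and $w(N)$ is the greatest width of a chain of $N$. To *saturate* a chain of width $k$ is to send $k$ along it, subtract $k$ from the capacity of each of its arcs, and delete the arcs reduced to zero. A *run* is a sequence of saturations, each performed in the network left by the preceding ones. Its *value* is the total amount sent. Every saturation deletes an arc, so there are finitely many runs. We write $\operatorname{gr}(N)$ for the greatest value of a run.

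THEOREM 1. (One-third theorem). *Every network $N$ satisfies $\operatorname{gr}(N)\geqslant \frac13\operatorname{cap}(N)$.*

*Proof.*² Put $F=\operatorname{cap}(N)$. During a run, let $V$ be the amount already sent and $r(e)$ the remaining capacity of $e$. We maintain a number $\delta>0$ and a list $\mathcal P$ of chains, with repetitions allowed. Let $g(e)$ count the members of $\mathcal P$ containing $e$. We require

$$r(e)\geqslant\delta\quad\text{and}\quad r(e)\geqslant 3\delta\,(g(e)-1)\qquad\text{whenever } g(e)\geqslant1, \tag{1}$$

$$V+\delta\,|\mathcal P|\geqslant F/3. \tag{2}$$

Initially let $\delta$ be the least capacity. For the integer capacities $\lceil c(e)/(3\delta)\rceil$, every disconnecting set has value at least $F/(3\delta)$. Hence there is a list of at least $F/(3\delta)$ chains with $g(e)\leqslant\lceil c(e)/(3\delta)\rceil$. It satisfies (1) and (2). While $\mathcal P$ is non-empty, we proceed according to one of two cases.

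Suppose first that some member of $\mathcal P$ has current width $k\leqslant2\delta$. Saturate it and remove it from the list. By (1), $k\geqslant\delta$, so (2) is preserved. If an arc of this chain still lies on $g'\geqslant1$ members of the list, its new capacity is at least

$$3\delta g'-2\delta=3\delta(g'-1)+\delta .$$

Thus (1) is preserved.

Suppose instead that every member has width greater than $2\delta$. Then $r(e)>2\delta$ whenever $g(e)\geqslant1$. Every disconnecting set meets every member, so its value for the integer capacities $\lceil g(e)/2\rceil$ is at least $|\mathcal P|/2$. There is therefore a list $\mathcal P'$ of at least $|\mathcal P|/2$ chains whose counts satisfy $g'(e)\leqslant\lceil g(e)/2\rceil$. Replace $\mathcal P$ by $\mathcal P'$ and $\delta$ by $2\delta$. This preserves (2). If $g'(e)\geqslant1$, then $g(e)\geqslant1$, so $r(e)>2\delta$ and

$$r(e)\geqslant3\delta\,(g(e)-1)\geqslant3(2\delta)\,(g'(e)-1).$$

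Thus (1) is again preserved.

The first case deletes an arc. The second doubles $\delta$, which by (1) cannot exceed the largest capacity while the list is non-empty. So the list eventually becomes empty, and then (2) gives $V\geqslant F/3$. ∎

The proof uses maximal flows to select the chains, as does the proof in §2. These results measure what the procedure can achieve; they do not give a faster way to compute a maximal flow.

²Rounding a flow to successively doubled units is a device from the theory of unsplittable flows; see Kolliopoulos and Stein **(7)** and Skutella **(9)**. There the amounts to be sent are prescribed. Here they are dictated by the chains, and condition (1) is what controls them.

**2. A sweeping procedure for planar networks.** We call $N$ *planar* if its graph is planar. The source and sink need not lie on a common face.

THEOREM 2. *Let $N$ be a planar network and let $F=\operatorname{cap}(N)$. Then*

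(i) $\operatorname{gr}(N)>F-w(N)$;

(ii) $\operatorname{gr}(N)\geqslant\frac23F$;

(iii) *there is a chain, of width $k$ say, whose saturation leaves a network of capacity at least $F-2k$.*

*Proof.* We begin by arranging chains around a circle of circumference $F$.³

LEMMA 1. *There are chains $C(\theta)$, piecewise constant in the real parameter $\theta$ and of period $F$, and for each arc $e$ an interval $J_e=[\alpha_e,\beta_e)$ of length at most $c(e)$, such that $e\in C(\theta)$ only if $\theta\in J_e+F\mathbb Z$.*

Take a maximal flow, and orient the arcs so that the net flow $f(e)$ on each is non-negative. Let $\chi$ be the unit flow along some fixed chain, so that $\chi(e)\in\{0,\pm1\}$. Then $f-F\chi$ is a circulation. The circulations of a plane graph are exactly the differences of functions on its faces. So there is a function $\pi$ with

$$f(e)-F\chi(e)=\pi(e^+)-\pi(e^-),$$

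where $e^+$ and $e^-$ are the faces to the left and right of $e$. Define

$$h_\theta(e)=\chi(e)+\left\lceil\frac{\pi(e^+)-\theta}{F}\right\rceil-\left\lceil\frac{\pi(e^-)-\theta}{F}\right\rceil .$$

This is $\chi$ plus a circulation, so the arcs on which it is non-zero contain a chain. Let $C(\theta)$ be the first such chain in a fixed enumeration. Substituting for $\pi(e^+)$ gives

$$h_\theta(e)=\left\lceil\frac{\pi(e^-)+f(e)-\theta}{F}\right\rceil-\left\lceil\frac{\pi(e^-)-\theta}{F}\right\rceil .$$

This is the number of points of $\theta+F\mathbb Z$ in the interval $J_e=[\pi(e^-),\,\pi(e^-)+f(e))$, and the lemma follows.

The origin of $\theta$ may be placed anywhere. Having placed it, we define a run called the *sweep*. Put $\theta_0=0$. If no arc of $C(\theta_j)$ has been deleted, saturate this chain, let $k_j$ be the amount sent, and put $\theta_{j+1}=\theta_j+k_j$. Otherwise stop. The final parameter is the value $V$ of the sweep.

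LEMMA 2. *Either $V=F$, or $F-V<k_i$ for some step $i$ of the sweep.*

Suppose $V<F$. Some arc $e$ of $C(V)$ has been deleted, so $c(e)$ is the sum of the $k_j$ over the steps using $e$. Translate $J_e=[\alpha,\beta)$ by a multiple of $F$ so that $\alpha\leqslant V<\beta$. We have

$$\beta-\alpha\leqslant c(e)\leqslant V<F.$$

Hence each step using $e$ has either $\alpha\leqslant\theta_j<V$ or $0\leqslant\theta_j<\beta-F$.

The steps with $\alpha\leqslant\theta_j<V$ send at most $V-\alpha$ in all, which is less than $c(e)$. So there is a step with $\theta_i<\beta-F$; take the last one. The steps up to and including it send $\theta_i+k_i<\beta-F+k_i$. Therefore

$$\beta-\alpha\leqslant c(e)<(V-\alpha)+(\beta-F+k_i),$$

that is, $F-V<k_i$. This proves the lemma.

Since $k_i\leqslant w(N)$, part (i) follows.

For (ii), put $u=F/3$ and consider the integer capacities $\lfloor c(e)/u\rfloor$. Suppose first that every disconnecting set has value at least 2 for these capacities. Then there are two chains, possibly equal, whose arcs have capacity at least $u$ and whose common arcs have capacity at least $2u$. Saturating the first sends some $k\geqslant u$. If $k<2u$, the second still has width at least $2u-k$. So there is a run of value at least $2u$.

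Otherwise there is a disconnecting set $D$ whose arcs all have capacity less than $u$, except possibly one arc $e^*$ of capacity less than $2u$. If $e^*$ exists, place the origin at the right end of $J_{e^*}$. Then for $0\leqslant\theta\leqslant u$ the chain $C(\theta)$ avoids $e^*$, and so meets $D$ in an arc of capacity less than $u$. If some step of the sweep sends more than $u$, it must therefore begin at $\theta_j>u$, and $V>2u$. If no step does, Lemma 2 gives $V>F-u=2u$. This proves (ii).

For (iii), let $k$ be the width of $C(0)$. We may assume $F>2k$. Send along each chain the measure of the set of $\theta\in[k,F-k]$ for which it equals $C(\theta)$. This is a flow of value $F-2k$, and by Lemma 1 it puts at most $c(e)$ on each arc $e$. If $e\in C(0)$, translate $J_e=[\alpha,\beta)$ so that $\alpha\leqslant0<\beta$. The flow on $e$ is at most the measure of $J_e\setminus(-k,k)$, which is

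$$\max(0,\beta-k)+\max(0,-\alpha-k)\leqslant\max(0,\beta-\alpha-k)\leqslant c(e)-k .$$

The flow therefore remains feasible after $C(0)$ is saturated. ∎

³The representation of a planar flow by a function on the faces is standard; see Hassin **(6)**. A circular arrangement of the paths of a planar flow was used by Traub, Vargas Koch and Zenklusen **(10)** to construct unsplittable flows with an additive error. Lemma 1 is a form of these known ideas.

**3. Networks in which every chain is wasteful.** We now show that parts (i) and (iii) of Theorem 2 are sharp. In the following networks the whole loss occurs at the first step, whichever chain is chosen.

THEOREM 3. *For all integers $w\geqslant2$ and $F\geqslant4w-1$, there is a planar network $N$ of capacity $F$, with integer capacities and all vertices of degree three, in which every chain has width $w$ and the saturation of any chain leaves capacity at most $F-2w+1$. For this network,*

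$$\operatorname{gr}(N)=F-w+1 .$$

*Proof.* Put $R=F-3w$. Join $a$ to $b$ by three internally disjoint *tracks* $T_0,T_1,T_2$. Add *rungs* $\rho_1,\dots,\rho_{6R}$ of capacity $w$, each joining two tracks. The ends of the rungs are distinct new vertices, and they occur along each track in the order of their indices. The graph is planar, since each pair of tracks bounds a face in which the rungs between them can be drawn.

The rungs are divided into three consecutive *stages* of $2R$ rungs each. In the three stages the tracks take the roles $(G,M,K)$ as follows:

$$(T_0,T_1,T_2),\qquad(T_2,T_0,T_1),\qquad(T_1,T_2,T_0).$$

At the start of a stage, $G,M,K$ have capacities $w+R,\,w,\,w$. The stage consists of $R$ repetitions of the following pair:

* a rung joining $M$ and $K$, beyond which the capacity of $K$ is greater by 1;
* a rung joining $G$ and $M$, beyond which the capacity of $G$ is less by 1.

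The stage ends with capacities $w,\,w,\,w+R$, as the next stage requires. At each rung just one track changes capacity, and between consecutive rungs the three track capacities add up to $F$ or $F+1$.

The arcs at $a$ have total capacity $F$. To attain this value, send one unit from $M$ to $K$ on the first rung of each pair and one unit from $G$ to $M$ on the second. Fill every track arc, except that $M$ carries $w-1$ between the two rungs of a pair. Flow is conserved, so $\operatorname{cap}(N)=F$.

Every capacity is at least $w$. A chain either contains a rung or is a track, and every track plays the role $M$ once. Hence every chain has width $w$. Now saturate a chain $P$.

Suppose that $P$, followed from $a$, traverses a rung $\rho_i$ from its end $x$ to its end $y$. Let $U$ consist of $a$, the ends of $\rho_1,\dots,\rho_{i-1}$, and $y$. The arcs with exactly one end in $U$ form a disconnecting set, consisting of $\rho_i$ and one arc of each track. Since only one track changes capacity at $\rho_i$, these three track arcs have the total capacity found just before or just after $\rho_i$. The set therefore has value at most $F+1+w$.

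The chain $P$ begins in $U$, enters $U$ along $\rho_i$, and ends outside $U$. So it contains at least three arcs of this set. After the saturation, the set has value at most

$$F+1+w-3w=F-2w+1 .$$

Suppose instead that $P$ is a track, and consider the stage in which it is $M$. Every arc of $M$ that touches a rung of this stage has capacity $w$ and is deleted. Let $U$ consist of $a$, the ends of all rungs of earlier stages, and the ends of the rungs joining $G$ and $M$ in this stage. Only two surviving arcs have exactly one end in $U$: the arc of $K$ arriving at the first rung of the stage, and the arc of $G$ leaving the last. Each has capacity $w$, and $2w\leqslant F-2w+1$.

In both cases the remaining capacity is at most $F-2w+1$, so every run has value at most $F-w+1$. Every run has integer value, and Theorem 2(i) gives equality. ∎

The smallest case, $w=2$ and $F=7$, has fourteen vertices. Its rungs join, in order, $T_1T_2$, $T_0T_1$, $T_0T_1$, $T_0T_2$, $T_0T_2$, $T_1T_2$, and its track capacities are shown in Table 1. The maximal flow value is 7, but no run sends more than 6.

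| | before $\rho_1$ | after $\rho_1$ | after $\rho_2$ | after $\rho_3$ | after $\rho_4$ | after $\rho_5$ | after $\rho_6$ |
|---|---|---|---|---|---|---|---|
| $T_0$ | 3 | 3 | 2 | 2 | 2 | 3 | 3 |
| $T_1$ | 2 | 2 | 2 | 3 | 3 | 3 | 2 |
| $T_2$ | 2 | 3 | 3 | 3 | 2 | 2 | 2 |

Table 1

Taking $F=\lceil w/\varepsilon\rceil$ in Theorem 3, letting $w\to\infty$, and comparing with Theorem 2, we obtain the following.

COROLLARY. *Let $0<\varepsilon\leqslant\frac14$. Over planar networks with $w(N)\leqslant\varepsilon\operatorname{cap}(N)$, the infimum of $\operatorname{gr}(N)/\operatorname{cap}(N)$ is exactly $1-\varepsilon$. The constant $\frac23$ in Theorem 2(ii) cannot be raised above $\frac34$, and the factor 2 in Theorem 2(iii) cannot be lowered.*

Without planarity, Theorem 2(iii) fails for every constant factor.

THEOREM 4. *For each integer $j\geqslant2$ there is a network with $2^{O(j)}$ vertices and capacities in $\{2,3,4\}$, in which every chain has width 2 and the saturation of any chain lowers the capacity by at least $j+2$.*

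*Proof.* Let $\Gamma$ be the network of Theorem 3 with $w=2$ and $F=8$. Its capacities lie in $\{2,3,4\}$, and saturating any of its chains leaves capacity at most 5.

By a theorem of Erdős and Sachs **(2)**, there is an 8-regular graph $H$ with $2^{O(j)}$ vertices and no cycle of length at most $2j$. Orient $H$ along Euler tours, so that four edges enter and four leave each vertex. Form *nodes* $(v,i)$ for $v\in V(H)$ and $1\leqslant i\leqslant j$. For each oriented edge $vv'$ and each $i<j$, add a *link* from $(v,i)$ to $(v',i+1)$. The links at a node correspond to distinct edges of $H$. Hence a cycle of links projects to a closed walk of $H$ without immediate reversals, and so has length greater than $2j$.

Add four links from $a$ to each node $(v,1)$, and four from each node $(v,j)$ to $b$. Replace each node by a copy of $\Gamma$, attaching its incoming links at the source of the copy and its outgoing links at the sink. Give each link capacity 2. The links are undirected arcs; their directions serve only for reference. Filling every link in its own direction gives a flow of value $F=8|V(H)|$, which is the capacity of the network. Every chain has width 2.

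Let $P$ be a chain. It makes at least $j$ visits to nodes. The first $j$ visits are to distinct nodes, since $P$ repeats no link and there are no short cycles of links between nodes. Let $Z$ be the set of these nodes, and *mark* the $j-1$ links by which $P$ passes from each to the next.

Let $Y$ consist of $b$ and all nodes reachable from $Z$ by a non-empty directed path of unmarked links. Then $Y$ is disjoint from $Z$. Indeed, such a path between two nodes of $Z$ would have fewer than $j$ links, and together with marked links it would give a cycle of length less than $2j$. Let $X$ consist of $a$ and the nodes outside $Y\cup Z$.

No link is directed into $X$ from outside. Every unmarked link entering a node of $Z$ comes from $X$, and every unmarked link leaving such a node goes to $Y$. There are thus $4j-(j-1)=3j+1$ links from $X$ to $Z$. If $m$ links go from $X$ to $Y$, counting the flow out of $X$ gives

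$$F=2m+6j+2. \tag{3}$$

Now saturate $P$, which deletes the marked links. For each $z\in Z$ we choose a set $D_z$ of arcs according to the first visit of $P$ to $z$.

* If $P$ crosses the copy of $\Gamma$, let $D_z$ be a set of remaining value at most 5 that separates the source and sink within the copy.
* If $P$ arrives and departs by incoming links, let $D_z$ consist of the surviving incoming links. Its value is at most 4.
* If $P$ arrives and departs by outgoing links, let $D_z$ consist of the surviving outgoing links. Its value is at most 4.

No surviving link joins two nodes of $Z$. So a surviving chain first reaches $Y$ either directly from $X$, or by entering some $z\in Z$ on an incoming link, crossing its copy of $\Gamma$, and leaving on an outgoing link. The $m$ links from $X$ to $Y$, together with the sets $D_z$, therefore form a disconnecting set. Its value is at most $2m+5j$, which by (3) equals $F-j-2$. ∎

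Theorem 1 therefore cannot be proved by finding, in every network, one chain whose cost is a bounded multiple of what it carries. The first step may be forced to destroy $\Omega(\log n)$ times what it sends, although a whole run can always secure one third of the maximum.

REFERENCES

1. G. Borradaile and P. Klein, *An O(n log n) algorithm for maximum st-flow in a directed planar graph*, J. ACM, *56* (2009), Article 9.
2. P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, *12* (1963), 251–257.
3. J. Erickson, *Algorithms* (2019), Chapter 10.
4. L. R. Ford, Jr. and D. R. Fulkerson, *Maximal flow through a network*, Canad. J. Math., *8* (1956), 399–404.
5. ———, *Flows in networks* (Princeton University Press, 1962).
6. R. Hassin, *Maximum flow in (s,t) planar networks*, Inform. Process. Lett., *13* (1981), 107.
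7. S. G. Kolliopoulos and C. Stein, *Approximation algorithms for single-source unsplittable flow*, SIAM J. Comput., *31* (2002), 919–946.
8. J. Matuschke and B. Peis, *Lattices and maximum flow algorithms in planar graphs*, arXiv:1211.2189.
9. M. Skutella, *Approximating the single source unsplittable min-cost flow problem*, Math. Program., *91* (2002), 493–514.
10. V. Traub, L. Vargas Koch and R. Zenklusen, *Single-source unsplittable flows in planar graphs*, Proc. ACM–SIAM Symposium on Discrete Algorithms (2024).
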